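# Robustness to Unseen Subpopulations via Regularized Annotation of Domains: The Penalty Chooses the Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized annotation of domains with upweighting (RAD-UW) fits a penalized linear classifier and then retrains with extra weight on its mistakes. Its worst-group accuracy (WGA) is usually credited to the minority examples among those mistakes. We ask which groups the method protects when the data contain no minority at all. For elliptical class distributions and any norm penalty, the annotator points exactly at the least favorable subpopulation in a ball of that norm. A suitable upweighting factor then returns the linear classifier with the best WGA over the whole ball. For Gaussian data, the loss from using $n$ samples in dimension $m$ with minority prior $\pi_0$ is $O(\sqrt{m\log n/n}+\pi_0)$. The result yields a strict separation between $\ell_1$ and $\ell_2$ annotators. We also show that in the standard orthogonal Gaussian model, with a minority of positive mass and unlimited data, an unpenalized annotator already attains the optimal WGA.

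## 1 Introduction

Last layer retraining can raise WGA by balancing the groups defined by class and domain labels. Stromberg et al. (2024) showed that this is fragile: as domain labels become noisier, downsampling (DS) and upweighting (UW) fall back to empirical risk minimization (ERM). Their alternative, RAD-UW, trains without domain labels. It treats the errors of an $\ell_1$-penalized classifier as the minority and upweights them.

In their experiments, the annotator's penalty can matter much more than that of the final model. On CelebA, replacing $\ell_1$ by $\ell_2$ in the annotator lowers WGA from 83.5 to 68.4. The same change in retraining gives 82.6. Their theory covers DS and UW, and leaves RAD-UW unanalyzed.

An annotator makes mistakes whether or not a minority is present, and upweighting those mistakes changes the classifier. This suggests a question: **which groups does RAD-UW protect, and how does the penalty choose them?**

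### 1.1 Our Contributions

We first show that the retraining step has no preference of its own. For two classes, the outcome of any bounded reweighting can be reproduced by upweighting the errors of one linear classifier (Proposition 3.1).

Our main result identifies the preference that the penalty supplies. Describe a subpopulation by the linear probe that distinguishes it from the majority. *With an annotator penalized by a norm $\Omega$ and a suitable weight, RAD-UW maximizes WGA over all subpopulations whose probes lie in an $\Omega$-ball* (Theorem 3.4). None of them needs to occur in the data. The guarantee is stable under sampling and under the presence of rare minorities (Theorem 3.5).

We then examine when the penalty is needed. In the rare-minority limit, an $\ell_1$ annotator can be nearly optimal while no $\ell_2$ annotator improves on ERM (Proposition 4.1). With a minority of positive mass and unlimited data, the errors of plain logistic regression suffice for exact optimality in the orthogonal Gaussian model (Theorem 4.2).

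### 1.2 Related Works

Retraining on errors or high-loss examples was developed by Liu et al. (2021), LaBonte et al. (2023) and Qiu et al. (2023), among others. Existing explanations concern the minority examples that such methods find. Hill et al. (2025) give evidence of implicit group balancing, and Fazla and Hashemi (2026) analyze how minority and majority losses separate early in training. The analyses of Chaudhuri et al. (2023), Welfert et al. (2024) and Stromberg et al. (2025) treat weights determined by class or group labels.

The closest idea is that of Setlur et al. (2023), who limit an adversary's capacity in order to protect simple groups. They build a minimax game into the algorithm. Xu et al. (2009) relate a penalty on the *final* classifier to perturbations in the *dual* norm. Clark et al. (2019) remove a biased model's contribution through a product of experts.

We use three classical ideas. Least favorable means are projections in robust detection (Poor, 1983; Kim et al., 2005). Under elliptical designs, different losses give proportional regression coefficients (Li and Duan, 1989; Erdogdu et al., 2016). Extremal bounded weights are two-valued, as in the Neyman–Pearson lemma and the theory of zonoids (Koshevoy and Mosler, 1997; see also Hu et al., 2018).

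**Our work** analyzes both stages together, with a learned annotator and weights that vary within groups. We know of no earlier result identifying a worst-group problem that this procedure solves exactly.

## 2 Problem Setup

Let $X\in\mathbb R^m$ be the latent representation and $Y\in\{-1,1\}$ the class. Write $U=YX$ and $\tilde U=(U,Y)$. The linear classifier $\theta=(w,b)$ predicts $\operatorname{sign}(w\cdot X+b)$ and has margin $\theta\cdot\tilde U$. We use the logistic loss $\ell(z)=\log(1+e^{-z})$ and put $\psi(z)=-\ell'(z)=1/(1+e^z)$.

We write $|x|$ for the Euclidean norm, and $x\propto y$ when $x$ is a *positive* multiple of $y$.

### 2.1 Annotation

Given a norm $\Omega$, the annotator is
$$
\theta_{\rm ID}=(u,b_{\rm ID})=\arg\min_{\theta=(w,b)}\ \mathbb E\,\ell(\theta\cdot\tilde U)+\lambda_{\rm ID}\,\Omega(w).\tag{1}
$$
RAD takes $\Omega=\|\cdot\|_1$. The error set is $\mathcal E=\{\theta_{\rm ID}\cdot\tilde U<0\}$.

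### 2.2 Retraining

For $c\ge1$, let $\omega_c=1+(c-1)\mathbf 1_{\mathcal E}$. The output of RAD-UW is
$$
(w(c),b(c))=\arg\min_{\theta=(w,b)}\ \mathbb E[\omega_c\,\ell(\theta\cdot\tilde U)]+\lambda\|w\|_1.\tag{2}
$$
We take $\lambda=0$ unless stated otherwise. The empirical algorithm replaces both expectations by averages over the same sample. Neither stage reads domain labels, so all guarantees hold under arbitrary domain label noise.

## 3 Theoretical Guarantees

We begin without any model for the groups.

**Proposition 3.1.** *Let $X$ have a density and a finite mean. Let $W\in[1,\bar c]$ be any random weight, possibly depending on the true domain. Suppose $\theta$ minimizes $\mathbb E[W\ell(\theta\cdot\tilde U)]+\lambda\|w\|_1$. Then $\theta$ also solves (2), with the same $\lambda$, for the error set of some linear classifier and some $c\le\bar c$.*

*Proof.* Put $g=\psi(\theta\cdot\tilde U)\tilde U$ and $\mathcal Z=\{\mathbb E[hg]:0\le h\le1\}$, where $h$ ranges over random variables. The set $\mathcal Z$ is convex and compact, and $z=\mathbb E[(W-1)g]$ lies in $(\bar c-1)\mathcal Z$. If $z=0$, take $c=1$.

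Otherwise let $k\in(0,\bar c-1]$ be smallest with $z/k\in\mathcal Z$. This is a boundary point, so it minimizes $x\mapsto\theta'\cdot x$ over $\mathcal Z$ for some $\theta'\ne0$. Since $\theta'\cdot\tilde U\neq0$ almost surely, the only minimizing $h$ is $\mathbf 1\{\theta'\cdot\tilde U<0\}$. With this error set and $c=1+k$, we get $\mathbb E[\omega_cg]=\mathbb E[Wg]$. The two convex objectives therefore have the same subdifferential at $\theta$. ∎

Stromberg et al. (2024) ask whether annotations finer than "majority" and "minority" could improve retraining. For two classes, such annotations add nothing to what reweighting can express, however many domains there are. What matters is which linear annotator is selected. We study this selection in the following model.

**Assumption 3.2.** Fix $\mu\ne0$, a positive definite $\Sigma$, and a spherically symmetric vector $Z$ with identity covariance and an everywhere positive density. For $v\in\mathbb R^m$, the *subpopulation* $P_v$ has $Y$ uniform and, independently of $Y$,
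$$
U=\mu-\Sigma v+\Sigma^{1/2}Z.
$$
The training distribution is $(1-\varepsilon)P_0+\varepsilon P_v$, where $\varepsilon=2\pi_0\in[0,1/2]$.

This is the four-group model of Stromberg et al. (2024) with elliptical noise, centered at the origin and without their orthogonality assumption. The two majority groups form $P_0$ and the two minority groups form $P_v$. Their mean differences between domains and between classes are $\Delta_C=-\Sigma v$ and $\Delta_D=2\mu-\Sigma v$. We call $v$ the *probe*: for Gaussian $Z$, the log-odds of belonging to the minority equal $-v\cdot U$ plus a constant.

Both objectives are strictly convex, coercive and even in $b$. Their minimizers are thus unique and have zero intercept.

Write $\langle x,y\rangle_\Sigma=x^T\Sigma y$ and $w_0=\Sigma^{-1}\mu$, and let $\Phi$ be the distribution function of $Z_1$. For a set $\mathcal V$ of probes, the worst accuracy over both classes of all its subpopulations is
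$$
\mathrm{WGA}_{\mathcal V}(w,b)=\inf_{v\in\mathcal V}\Phi\left(\frac{\langle w,w_0-v\rangle_\Sigma-|b|}{\|w\|_\Sigma}\right).\tag{3}
$$
The usual WGA corresponds to $\mathcal V=\{0,v\}$. Constant classifiers have WGA zero.

For $0<r<\Omega(w_0)$, define
$$
\mathcal V_r=\{v:\Omega(v)\le r\},\qquad v_r=\arg\min_{v\in\mathcal V_r}\|w_0-v\|_\Sigma,\qquad w_r=w_0-v_r .
$$
The next lemma is the classical projection argument of robust detection.

**Lemma 3.3.** *The linear maximizers of $\mathrm{WGA}_{\mathcal V_r}$ are the positive multiples of $(w_r,0)$, and the maximum is $\Phi(\|w_r\|_\Sigma)$. For Gaussian $Z$, no nonlinear classifier does better.*

*Proof.* The projection satisfies
$$
\langle w_r,v-v_r\rangle_\Sigma\le0\qquad\text{for all }v\in\mathcal V_r.\tag{4}
$$
Hence $\langle w_r,w_0-v\rangle_\Sigma\ge\|w_r\|_\Sigma^2$ on $\mathcal V_r$. Conversely, take $v=v_r$ in (3) and apply Cauchy–Schwarz. For Gaussian $Z$, the value $\Phi(\|w_r\|_\Sigma)$ is the Bayes accuracy on $P_{v_r}$. ∎

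The two stages of RAD-UW find the two sides of this saddle point.

**Theorem 3.4.** *Under Assumption 3.2, let $\Omega$ be any norm and let $\pi_0=0$.*

*(a) For every $r\in(0,\Omega(w_0))$, there are $\lambda_{\rm ID}>0$ and $c\ge1$ such that*
$$
u\propto v_r\qquad\text{and}\qquad w(c)\propto w_r.\tag{5}
$$
*In particular, RAD-UW maximizes $\mathrm{WGA}_{\mathcal V_r}$.*

*(b) Conversely, for every $\lambda_{\rm ID}>0$ with $u\ne0$, there are $r\in(0,\Omega(w_0))$ and $c\ge 1$ for which (5) holds.*

*Part (a) also holds for every $\pi_0\le1/4$ when the minority in the data is the least favorable one, $v=v_r$.*

*Proof Sketch.* After rescaling, the optimality condition for (1) is the projection condition (4). Upweighting the annotator's errors moves the weighted mean of $U$ along $-\Sigma u$. Retraining therefore subtracts a multiple of $u$ from the ERM direction, and we show that it can subtract exactly $v_r$. Appendix A gives the full proof.

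For the $\ell_1$ norm, the infimum in (3) is attained at a vertex $\pm re_j$ of the ball. So *RAD-UW maximizes WGA over the $2m$ subpopulations whose membership is governed, with strength $r$, by a single feature*. If $\Sigma=I$, then $v_r$ is a soft-thresholding of $w_0$. The output $w_r$ is then the ERM weight vector with its large entries clipped to a common magnitude. A sparse annotator produces a final classifier that limits its reliance on each feature.

The hyperparameters for $\pi_0=0$ do not depend on which minority will be encountered. They remain valid with finite samples and any number of rare minorities.

**Theorem 3.5.** *Let $Z$ be Gaussian, and take $\lambda_{\rm ID},c,u,w(c)$ from Theorem 3.4(a) with $\pi_0=0$. Let $\Lambda$ be an upper bound on*
$$
c,\quad \|w_0\|_\Sigma,\quad \sup_{v\in\mathcal V_r}\|v\|_\Sigma,\quad \|u\|_\Sigma^{\pm1},\quad \|w(c)\|_\Sigma^{\pm1}.
$$
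*Run empirical RAD-UW with these hyperparameters on $n\ge2$ independent samples from $(1-\varepsilon)P_0+\varepsilon Q$, where $Q$ is any mixture of subpopulations with probes in $\mathcal V_r$. With probability at least $1-\delta$, its output satisfies*
$$
\mathrm{WGA}_{\mathcal V_r}(\hat\theta)\ge\Phi(\|w_r\|_\Sigma)-K\left(\sqrt{\frac{m\log n}{n}}+\varepsilon\right),
$$
*where $K$ depends only on $\Lambda$ and $\delta$.*

The proof is in Appendix B, and it also accommodates a small retraining penalty. The bound involves the total sample size and does not deteriorate as the minority disappears.

## 4 Importance of the Annotator's Regularizer

In this section $Z$ is Gaussian and WGA has its usual meaning, $\mathcal V=\{0,v\}$. As in Stromberg et al. (2024), the vectors $\Delta_C$ and $\Delta_D$ satisfy $\Delta_C^T\Sigma^{-1}\Delta_D=0$, and we take both to be nonzero. By (3), the unique optimal linear classifier has direction $w^\star=\Sigma^{-1}\Delta_D$ and zero intercept. DS and UW recover it from clean domain labels.

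### 4.1 Rare Minorities

Consider one strong spurious feature and $k$ weak core features:
$$
\Sigma=I,\qquad \mu=\left(s,\tfrac a{\sqrt k},\dots,\tfrac a{\sqrt k}\right),\qquad v=2s\,e_1,\qquad 0<a<s<a\sqrt k.
$$
The optimal linear WGA is $\Phi(a)$.

**Proposition 4.1.** *In this example, let $\pi_0=0$.*

*(a) With an $\ell_1$ annotator, some hyperparameters give WGA at least $\Phi\big((a\sqrt k-s)/\sqrt{k+1}\big)$.*

*(b) With an $\ell_2$, squared $\ell_2$ or unpenalized annotator, WGA is at most that of ERM, namely $\Phi\big((a^2-s^2)/\sqrt{a^2+s^2}\big)<1/2$. This holds for all $\lambda_{\rm ID},c,\lambda$, with either an $\ell_1$ or an $\ell_2$ retraining penalty.*

*Proof.* (a) Take $r=2s$, so that $\{0,v\}\subset\mathcal V_r$. Put $\gamma=(a\sqrt k-s)/(k+1)$. The vector $\mu-\gamma\mathbf 1$ has positive entries summing to $r$ and satisfies (4). Thus $w_r=\gamma\mathbf 1$, and Theorem 3.4 applies.

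(b) By rotational symmetry, $u$ lies on the line through $\mu$. Gaussian integration by parts in the directions orthogonal to $\mu$ gives
$$
\mathbb E[\omega_c\psi(w\cdot U)U]=\sigma\mu-Bw,\qquad B=\mathbb E[\omega_c\ell''(w\cdot U)]>0,
$$
for some real $\sigma$. With an $\ell_1$ retraining penalty, $Bw(c)$ is therefore a soft-thresholding of $\sigma\mu$. With an $\ell_2$ penalty, $w(c)$ lies on the line through $\mu$.

In either case, a nonzero output has direction $\pm(\cos\alpha,\ k^{-1/2}\sin\alpha,\dots,k^{-1/2}\sin\alpha)$ with $0\le\alpha\le\arctan(a/s)$. For the plus sign, the minority's mean margin is
$$
a\sin\alpha-s\cos\alpha\le\frac{a^2-s^2}{\sqrt{a^2+s^2}}.
$$
For the minus sign, the majority's mean margin is at most $-s$, which is smaller still. ∎

For $a=1.5$, $s=2$ and $m=2048$, these formulas give the following values.

| Method | WGA (%) |
|---|---|
| Best linear classifier | 93.3 |
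| RAD-UW, $\ell_1$ annotator | at least 92.7 |
| RAD-UW, $\ell_2$ or unpenalized annotator | at most 24.2 |
| ERM | 24.2 |

DS and UW also tend to the ERM value as $\pi_0\to0$ at any fixed positive noise level. This is because the effective minority prior computed by Stromberg et al. (2024) tends to zero.

### 4.2 Minorities of Positive Mass

If $\pi_0>0$ is fixed and data are unlimited, the penalty can be dropped.

**Theorem 4.2.** *Let $0<\pi_0<1/4$.*

*(a) If $\lambda_{\rm ID}=0$, there is $c>1$ with $w(c)\propto w^\star$.*

*(b) If a penalty moves $u$ out of $\operatorname{span}(w_0,v)$, then no $c\ge1$ gives $w(c)\propto w^\star$.*

*Proof Sketch.* For (a), retraining stays in a plane, and the difficulty is to show that it turns away from the spurious direction. We compare two weightings that make the annotator's mean margin zero: the derivative of its logistic loss, and a step weight on its errors. A log-convexity argument shows that the step weight gives the minority a strictly larger share. Appendix C gives the full proof.

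Part (a) needs no assumption on the relative strengths of the core and spurious features. The error set may consist almost entirely of majority examples, and the output still matches that of DS and UW with clean labels.

## 5 Discussion

Error upweighting has two sources of robustness. One is the minority in the data, which suffices in the orthogonal model when the population is known. The other is the annotator's penalty, which specifies the unseen subpopulations to guard against. Only the second remains when the minority vanishes from the sample. In that regime, choosing $\Omega$ and $\lambda_{\rm ID}$ amounts to choosing an uncertainty set. For example, a group lasso annotator protects subpopulations whose probes are supported on a single block of features.

Extensions to more than two classes, and to samples of size comparable to $m$, remain open.

## 6 Broader Impacts and Limitations

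A subpopulation whose probe lies outside $\mathcal V_r$ receives no guarantee from Theorem 3.4. The results require a suitable $c$, and both $c$ and $K$ can be large when the annotator rarely errs. The exact statements in Theorems 3.4 and 4.2 assume balanced classes, a shared covariance and no retraining penalty.

We report no experiments. Proposition 4.1 agrees with the ablation of Stromberg et al. (2024), but does not establish its cause. On Waterbirds, Liu et al. (2021) found that the group composition of the error set accounts for nearly all of their gain.

## Appendix A. Proof of Theorem 3.4

The proof has three steps:

1. We give a criterion for the retraining path to meet a prescribed direction.
2. We identify the annotator with $v_r$.
3. We verify the criterion for the direction $w_r$.

In all appendices we take $\Sigma=I$, so that $w_0=\mu$. This loses nothing: multiply features by $\Sigma^{-1/2}$, multiply weight vectors and probes by $\Sigma^{1/2}$, and replace $\Omega$ by the norm $\Omega(\Sigma^{-1/2}\,\cdot\,)$.

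Let $G$ be the minority indicator. Then $U=\mu_G+Z$ with $\mu_G=\mu-Gv$, and $G$ is independent of $Z$. For any orthogonal projection $\Pi$ and bounded $h$, reflection symmetry gives
$$
\mathbb E[h(G,\Pi Z)\,Z]\in\operatorname{range}\Pi.\tag{6}
$$

### Step 1: A crossing criterion

**Lemma A.1.** *Let $e,e'$ be orthonormal. Suppose $\mu_0,\mu_1,u$ lie in their span, $u\cdot e'>0$, and:*

*(i) $e\cdot\mathbb EU>0$, and $\mathbb E[\psi(te\cdot U)\,e'\cdot U]>0$ for all $t>0$;*

*(ii) whenever $c>1$ and $e\cdot\mathbb E[\omega_cU]=0$, we have $e'\cdot\mathbb E[\omega_cU]<0$.*

*Then $w(c)\propto e$ for some $c\in(1,\infty)$.*

*Proof.* For $\kappa\in[0,1]$, put $W_\kappa=\kappa+(1-\kappa)\mathbf 1_{\mathcal E}$. When $\kappa=1/c$, this is $\omega_c/c$.

Since $u$ is not parallel to $e$, the variable $e\cdot U$ takes both signs with positive probability on $\mathcal E$. Hence $t\mapsto\mathbb E[W_\kappa\ell(te\cdot U)]$ is strictly convex and coercive, even for $\kappa=0$. Its derivative is jointly continuous in $(t,\kappa)$, so its minimizer $t(\kappa)$ is continuous. The sign of $t(\kappa)$ is that of $e\cdot\mathbb E[W_\kappa U]$.

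Consider the negative gradient
$$
F(\kappa)=\mathbb E[W_\kappa\,\psi(t(\kappa)e\cdot U)\,U].
$$
It lies in the plane by (6), and is orthogonal to $e$ by the choice of $t(\kappa)$. Thus $F(\kappa)=h(\kappa)e'$ with $h$ continuous. By (i), $t(1)>0$ and $h(1)>0$.

If $t$ vanishes in $(0,1)$, let $\kappa_0$ be its largest zero. Then $h(\kappa_0)<0$ by (ii). Otherwise let $\kappa_0=0$. Since $u\cdot U<0$ on $\mathcal E$, we have $u\cdot F(0)<0$, and again $h(\kappa_0)<0$.

In both cases $h$ has a zero $\kappa\in(\kappa_0,1)$, where $t(\kappa)>0$. The whole gradient vanishes there, so $w(1/\kappa)=t(\kappa)e$. ∎

### Step 2: The annotator

Both when $\pi_0=0$ and when $v=v_r$, we can write
$$
U=w_r+(1-G)v_r+Z.\tag{7}
$$
Let $\Omega^*$ be the dual norm. By (4), $w_r\cdot v_r=r\,\Omega^*(w_r)>0$. It follows that $w_r/\Omega^*(w_r)\in\partial\Omega(tv_r)$ for all $t>0$.

By (6) and (7),
$$
\mathbb E[\psi(tv_r\cdot U)U]=A(t)w_r+\beta(t)v_r,
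$$
where
$$
A(t)=\mathbb E\,\psi(tv_r\cdot U)>0,\qquad \beta(t)=\mathbb E\left[\psi(tv_r\cdot U)\left(1-G+\frac{v_r\cdot Z}{|v_r|^2}\right)\right].
$$
We have $\beta(0)=(1-\varepsilon)/2>0$. Let $t_1$ minimize $\mathbb E\ell(tv_r\cdot U)$. It is positive because $v_r\cdot\mathbb EU>0$. Stationarity gives $A(t_1)\,w_r\cdot v_r+\beta(t_1)|v_r|^2=0$, so $\beta(t_1)<0$.

Choose $t\in(0,t_1)$ with $\beta(t)=0$. Then $u=tv_r$ satisfies the optimality condition for (1) with $\lambda_{\rm ID}=A(t)\Omega^*(w_r)>0$.

For part (b), let $\pi_0=0$ and suppose $u\neq0$ solves (1). By (6),
$$
\mathbb E[\psi(u\cdot U)U]=A\mu-Bu,\qquad A=\mathbb E\psi(u\cdot U),\qquad B=-\frac{\mathbb E[\psi(u\cdot U)\,u\cdot Z]}{|u|^2}.
$$
Here $B>0$, since $\psi$ is strictly decreasing and $u\cdot Z$ is symmetric. Set $v'=(B/A)u$ and $r=\Omega(v')$. Optimality gives
$$
\mu-v'\in(\lambda_{\rm ID}/A)\,\partial\Omega(v').
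$$
Thus $\mu-v'$ is a nonzero outward normal to $\mathcal V_r$ at $v'$. Consequently $r<\Omega(\mu)$ and $v'=v_r$.

### Step 3: Retraining

Let $u\propto v_r$. If $w_r$ and $v_r$ are parallel, both means in (7) are positive multiples of $w_r$. Then $w(1)\propto w_r$ by (6).

Otherwise let $e=w_r/|w_r|$. Complete it to an orthonormal basis $e,e'$ of $\operatorname{span}(w_r,v_r)$ with $e'\cdot v_r>0$. Recall that also $e\cdot v_r>0$. Then $e\cdot\mathbb EU>0$, and (6) gives
$$
\mathbb E[\psi(te\cdot U)\,e'\cdot U]=(e'\cdot v_r)\,\mathbb E[(1-G)\psi(te\cdot U)]>0.
$$
This is condition (i).

Again by (6), $\mathbb E[\omega_cU]=(\mathbb E\omega_c)w_r+\beta v_r$ for some real $\beta$. If its $e$-component vanishes, then $\beta<0$, so its $e'$-component is negative. This is condition (ii). Lemma A.1 completes the proof. ∎

## Appendix B. Proof of Theorem 3.5

We control gradients uniformly over error sets, establish curvature, and apply both facts to each stage. We use standard tools (Vershynin, 2018): symmetrization, Gaussian concentration, Sauer's lemma, and the following two bounds.

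- An $N\times m$ standard Gaussian matrix has expected operator norm at most $\sqrt N+\sqrt m$.
- Over a class of events of VC dimension $d$, the expected uniform deviation of empirical frequencies is $O(\sqrt{d/n})$.

Let $\eta=\sqrt{m\log n/n}+\varepsilon$. All constants depend only on $\Lambda$ and $\delta$. By finitely many applications of Markov's inequality, the random bounds below hold together with probability at least $1-\delta$. We may assume that $\eta$ is below a small constant, since otherwise the claim is trivial for large $K$. In particular, $n\ge m+1$.

Generate the sample by drawing $n$ points from $P_0$ and independently shifting each $U_i$, with probability $\varepsilon$, by minus a random probe. The number of shifted points is $N=O(\varepsilon n)$. Write $\mathbb E_n$ for the sample average and $\mathbb E_0$ for expectation under $P_0$. Let $\theta$ be either $(u,0)$ or $(w(c),0)$, and put $g=\psi(\theta\cdot\tilde U)\tilde U$.

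### Step 1: Gradients

Let $H$ range over the sets $\{\theta'\cdot\tilde U<0\}$ and the whole space. We claim that
$$
\sup_H\big|\mathbb E_n[\mathbf 1_Hg]-\mathbb E_0[\mathbf 1_Hg]\big|=O(\eta).\tag{8}
$$
First consider the unshifted sample. Let $\Gamma$ have rows $g_i$, so that $\mathbb E\|\Gamma\|_{\rm op}=O(\sqrt n)$. By symmetrization, the expected supremum is at most a constant times
$$
\frac1n\,\mathbb E\sup_H\Big|\sum_i\gamma_i\mathbf 1_H(\tilde U_i)g_i\Big|,
$$
with independent standard normal $\gamma_i$.

Given the data, the sets $H$ induce at most $(n+1)^{m+1}+1$ patterns. For each pattern, the norm has mean at most $\sqrt{m+1}\,\|\Gamma\|_{\rm op}$ and is $\|\Gamma\|_{\rm op}$-Lipschitz in $\gamma$. Gaussian concentration bounds the display by $O(\sqrt{m\log n/n})$.

The matrix of the $N$ affected points has operator norm $O(\sqrt N+\sqrt m)$, both before and after shifting. Their coefficients $\mathbf 1_H\psi$ lie in $[0,1]$. Shifting therefore changes every average by $O(\sqrt N(\sqrt N+\sqrt m)/n)=O(\eta)$. This proves (8).

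### Step 2: Curvature

For every unit vector $\xi$, we have $\mathbb E_0(\xi\cdot\tilde U)^2\ge1$ and $\mathbb E_0(\xi\cdot\tilde U)^4=O(1)$. The Paley–Zygmund and Markov inequalities give constants $T,p>0$ with
$$
P_0\big(|\theta\cdot\tilde U|\le T,\ \tfrac12\le|\xi\cdot\tilde U|\le T\big)\ge p.
$$
These events form a class of VC dimension $O(m)$. For small $\eta$, all their empirical frequencies are at least $p/2$, even after the shifts. Also $\ell''\ge\ell''(2T)>0$ on $[-2T,2T]$.

Let $L$ be any empirical logistic objective with weights at least one, plus a convex penalty. For every $z\in\partial L(\theta)$, it follows that
$$
L(\theta+t\xi)\ge L(\theta)-t|z|+\kappa t^2\qquad(0\le t\le1),
$$
where $\kappa>0$ is a constant. By convexity, if $|z|<\kappa$, then minimizers exist and all lie within $|z|/\kappa$ of $\theta$.

### Step 3: The two stages

By (8) and population optimality, the empirical annotation objective has a subgradient of norm $O(\eta)$ at $(u,0)$. Hence $\hat\theta_{\rm ID}=(u,0)+t\zeta$ with $|\zeta|=1$ and $0\le t=O(\eta)$. We may assume $t\le|u|/2$.

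Let $\hat{\mathcal E}$ be its error set, and consider a fresh point from $P_0$. Put $M=u\cdot U/|u|$ and fix a unit vector $\xi$. We can write
$$
|\xi\cdot\tilde U|\le|M|+R_1,\qquad|\zeta\cdot\tilde U|\le|M|+R_2,
$$
where $(R_1,R_2)$ is nonnegative, is independent of $M$, and has bounded second moments.

On $\hat{\mathcal E}\triangle\mathcal E$ we have $|u||M|\le t|\zeta\cdot\tilde U|$, and hence $|M|\le2tR_2/|u|\le R_2$. The density of $M$ is at most one, so
$$
\mathbb E_0\big[\mathbf 1_{\hat{\mathcal E}\triangle\mathcal E}\,|\xi\cdot\tilde U|\big]\le\frac{4t}{|u|}\,\mathbb E[(R_1+R_2)R_2]=O(\eta).
$$
Together with (8), this shows that the empirical retraining gradient at $(w(c),0)$ has norm $O(\eta)$. Step 2 gives $|\hat\theta-(w(c),0)|=O(\eta)$.

Finally, $|w(c)|\ge1/\Lambda$ and $|\mu-v|\le2\Lambda$ on $\mathcal V_r$. Thus (3) changes by $O(\eta)$. ∎

If retraining includes a convex penalty, the same proof applies after adding to $\eta$ the norm of one of its subgradients at $w(c)$, in the whitened coordinates.

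## Appendix C. Proof of Theorem 4.2

By orthogonality, there are orthonormal $e,e'$ and $a,s>0$ such that $e\propto w^\star$ and the two means $\mu_0,\mu_1$ are given by
$$
\mu_q=ae+(1-2q)se'.
$$
We use this notation for all $q\in[0,1]$. Let $N$ be standard normal, with density $\varphi$. Recall that $0<\varepsilon<1/2$.

For part (a), we derive an identity for weights that depend on one margin, locate the ERM annotator, compare two weightings, and apply Lemma A.1.

### Step 1: Weighting by a margin

Let $\nu$ be a unit vector, and let $\gamma$ be a bounded, positive, nonincreasing, nonconstant function. Put
$$
\alpha_j=\nu\cdot\mu_j,\qquad d=\alpha_0-\alpha_1,\qquad A(\alpha)=\mathbb E\gamma(\alpha+N),\qquad C=-A'>0,
$$
and $\bar A=(1-\varepsilon)A(\alpha_0)+\varepsilon A(\alpha_1)$. Since $\mathbb E[\gamma(\alpha+N)N]=A'(\alpha)$, we have
$$
\mathbb E[\gamma(\nu\cdot U)U]=\bar A\,(\mu_q-\rho\nu),\tag{9}
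$$
where
$$
q=\frac{\varepsilon A(\alpha_1)}{\bar A},\qquad\rho=\frac{(1-\varepsilon)C(\alpha_0)+\varepsilon C(\alpha_1)}{\bar A}>0.
$$
The number $q$ is the minority's share of the weight.

Call $\gamma$ *balanced* if $\mathbb E[\gamma(\nu\cdot U)\,\nu\cdot U]=0$. By (9), this means $\rho=\alpha_0-qd$. Using $q-\varepsilon=\varepsilon(1-\varepsilon)(A(\alpha_1)-A(\alpha_0))/\bar A$, a balanced weight satisfies
$$
\frac{q-\varepsilon}{\alpha_0-qd}=\varepsilon(1-\varepsilon)\,d\,R,\qquad R=\frac{\int_0^1C(\alpha_0-\tau d)\,\mathrm d\tau}{(1-\varepsilon)C(\alpha_0)+\varepsilon C(\alpha_1)}.\tag{10}
$$
When $d>0$, the left side is increasing in $q$ on $\varepsilon<q<\alpha_0/d$. Of two balanced weights, the one with larger $R$ therefore has larger $q$.

### Step 2: The ERM annotator

Since $\mathbb EU\ne0$, the unpenalized annotator is $u=t\nu$ with $t>0$ and $|\nu|=1$. Take $\gamma_1(x)=\psi(tx)$, with associated quantities $q_1,\rho_1,C_1,R_1$. By stationarity and (9), $\gamma_1$ is balanced and
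$$
\mu_{q_1}=\rho_1\nu.\tag{11}
$$
If $q_1\ge1/2$, then $\nu\cdot e'\le0$. This gives $\alpha_0\le\alpha_1$ and hence $q_1\le\varepsilon$, a contradiction. So $q_1<1/2$, and $\nu$ has positive components along both $e$ and $e'$. In particular, $d>0$ and $|\alpha_1|<\alpha_0$.

We next show that the majority has the larger density on the annotator's boundary:
$$
p_0:=(1-\varepsilon)\varphi(\alpha_0)>\varepsilon\varphi(\alpha_1)=:p_1.\tag{12}
$$
Define
$$
H(z)=\int\frac{e^{zx-x^2/2}}{2\cosh(tx/2)}\,\mathrm dx.
$$
This function is even and strictly log-convex, so $H'$ and $H'/H$ are odd and strictly increasing. Since $\psi(tx)=e^{-tx/2}/(2\cosh(tx/2))$,
$$
\mathbb E\gamma_1(\alpha+N)=\varphi(\alpha)H(\alpha-t/2),\qquad\mathbb E[(\alpha+N)\gamma_1(\alpha+N)]=\varphi(\alpha)H'(\alpha-t/2).
$$
Put $z_0=\alpha_0-t/2$ and $z_1=t/2-\alpha_1$. Balance and $q_1<1/2$ become, respectively,
$$
p_0H'(z_0)=p_1H'(z_1),\qquad p_0H(z_0)>p_1H(z_1).
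$$
The equality shows that $z_0$ and $z_1$ have the same sign. Both are positive, since $z_0+z_1=d>0$. Dividing the equality by the inequality gives $(H'/H)(z_0)<(H'/H)(z_1)$, so $z_0<z_1$. Hence $H'(z_0)<H'(z_1)$, and the equality yields (12).

### Step 3: The step weight favors the minority more

We have $\nu\cdot\mathbb EU=(1-\varepsilon)\alpha_0+\varepsilon\alpha_1>0$. Thus
$$
c_0=\frac{\mathbb E(\nu\cdot U)_+}{\mathbb E(\nu\cdot U)_-}>1,
$$
and $\gamma_2(x)=1+(c_0-1)\mathbf 1\{x<0\}$ is balanced. For this weight, $C_2=(c_0-1)\varphi$.

For the logistic weight, $C_1=k*\varphi$, where $k=-\gamma_1'$ is an even log-concave density. So $C_1$ is even and log-concave. Moreover, $C_1=\varphi J$, where
$$
J(\alpha)=\int k(x)e^{\alpha x-x^2/2}\,\mathrm dx
$$
is even and strictly log-convex.

Let $y_i=\log\big(C_i(\alpha_1)/C_i(\alpha_0)\big)$. Since $|\alpha_1|<\alpha_0$, we have $C_1(\alpha_1)\ge C_1(\alpha_0)$ and $J(\alpha_1)<J(\alpha_0)$. With (12), these give
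$$
0\le y_1<y_2<\log\frac{1-\varepsilon}{\varepsilon}.\tag{13}
$$

For $0\le\tau\le1$, direct calculation gives
$$
C_2(\alpha_0-\tau d)=C_2(\alpha_0)\,e^{\tau y_2+d^2\tau(1-\tau)/2}.
$$
Log-convexity of $J$ then gives
$$
C_1(\alpha_0-\tau d)\le C_1(\alpha_0)\,e^{\tau y_1+d^2\tau(1-\tau)/2}.
$$
Consequently $R_2=S(y_2)$ and $R_1\le S(y_1)$, where
$$
S(y)=\frac{\int_0^1e^{\tau y+d^2\tau(1-\tau)/2}\,\mathrm d\tau}{1-\varepsilon+\varepsilon e^y}.
$$

The logarithmic derivative of the numerator is the mean of $\tau$ under a density symmetric about $1/2$, tilted by $e^{\tau y}$. It is at least $1/2$ for $y\ge0$. The logarithmic derivative of the denominator is below $1/2$ for $y<\log((1-\varepsilon)/\varepsilon)$. By (13), $S(y_1)<S(y_2)$. Thus $R_1<R_2$, and (10) gives
$$
q_1<q_2.\tag{14}
$$

### Step 4: Crossing

Condition (i) of Lemma A.1 holds because $e\cdot U$ and $e'\cdot U$ are independent, with means $a>0$ and $(1-2\varepsilon)s>0$.

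For (ii), use coordinates in the basis $(e,e')$ and let $M(c)=\mathbb E[\omega_cU]$. Put $\nu^\perp=(-\nu\cdot e',\ \nu\cdot e)$. By (11) and (14),
$$
\nu^\perp\cdot\mu_{q_2}=-2s(q_2-q_1)\,\nu\cdot e<0.
$$
By (9) and balance, $M(c_0)$ is therefore a negative multiple of $\nu^\perp$. Since $\det(M(1),\nu^\perp)=\nu\cdot\mathbb EU>0$, we obtain $\det(M(1),M(c_0))<0$.

The function $c\mapsto\det(M(1),M(c))$ is affine and vanishes at $c=1$. It is thus negative for all $c>1$. When $e\cdot M(c)=0$, it equals $a\,e'\cdot M(c)$. This proves (ii), and Lemma A.1 gives part (a).

### Part (b)

For $c=1$, the output is the ERM classifier, which has a positive $e'$-component by Step 2.

Let $c>1$, and write $u=u_\parallel+u_\perp$ with $u_\parallel$ in the plane and $u_\perp\neq0$ orthogonal to it. For any $t$,
$$
u_\perp\cdot\mathbb E[\omega_c\psi(te\cdot U)U]=(c-1)\,\mathbb E\big[\psi(te\cdot U)\,(u_\perp\cdot Z)\,\mathbf 1\{u_\perp\cdot Z<-u_\parallel\cdot U\}\big].
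$$
Condition on the projection of $U$ onto the plane. The right side is strictly negative, because $\mathbb E[N\mathbf 1\{N<x\}]=-\varphi(x)<0$ for every $x$. Hence no multiple of $e$ is stationary for (2). ∎
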